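# Convergence of inexact Newton regularizations for large cone constants and for small tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strong convergence of the inexact Newton regularization REGINN in Hilbert spaces, assuming that the linearization error is at most $L$ times the linear term. With Landweber, steepest descent or conjugate gradient inner iterations we prove convergence for every $L<1$, provided the tolerances stay in a compact subset of $]2L/(1+L^2),1[$. For small $L$ and a sufficiently good initial guess we give a second analysis which does not use monotonicity of the error. It reaches tolerances $L+o(L)$ and also covers filter methods such as the $\nu$-methods with $\nu>1/2$. In both results the constant in the discrepancy principle has to be large enough, and convergence is along subsequences unless the solution is unique. For conjugate gradients and small $L$, our results and a counterexample place the critical tolerance between $L+L^2/4$ and $L+60L^2$. The previous upper bound was of order $\sqrt L$.

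**Mathematics Subject Classification** 65J20 · 65J22

## 1 Introduction

An inexact Newton regularization solves each linearized problem only up to a relative tolerance. Small tolerances save Newton steps, but they expose the inner solver to the linearization error. Two questions arise: how strong may the nonlinearity be, and how small may the tolerances be?

Lechleiter and Rieder [10] gave a unified convergence analysis for the class REGINN of such methods, introduced in [14]. They use a tangential cone condition with constant $L$ and an inner scheme which decreases the error monotonically. Their main result [10, Theorem 3.7] needs $L<(3-\sqrt5)/2$ in any case. For the method of conjugate gradients (cg), where it builds on Hanke [5], it needs $L<0.23$ and tolerances above $\sqrt{2L/(1-L)}$.

Margotti, Pauleti and Rieder [12] carried the unified analysis to Banach spaces, covering gradient-type and iterated Tikhonov methods. Jin [8] proved order optimality for four linear inner schemes under a Newton–Mysovskii condition, again using monotonicity. Rieder's rate results [15,16] include the $\nu$-methods and cg, but rest on source conditions and on stronger restrictions of the nonlinearity. Cone constants up to one are admissible for a Levenberg–Marquardt method whose linearized residual is also controlled from below [11]. REGINN has no such control. In this paper we leave the algorithm as it is and address both questions under the cone condition of [10] alone.

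We fix the setting. Let $X,Y$ be real Hilbert spaces, let $F$ be a continuously Fréchet differentiable map from the open ball $\mathcal B=B_r(x^+)\subset X$ to $Y$, and put $y=F(x^+)$. We assume, for some $L\in[0,1[$, that

$$\|F(x)-F(z)-F'(z)(x-z)\|\le L\,\|F'(z)(x-z)\|\quad\text{for all }x,z\in\mathcal B. \tag{1.1}$$

This is condition (3.4) of [10]. A *solution* is any $x^\dagger\in\mathcal B$ with $F(x^\dagger)=y$. The data satisfy $\|y^\delta-y\|\le\delta$ with $\delta>0$. Given an iterate $x_n$, we write

$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad \beta_n=\|b_n\|.$$

The inner scheme produces approximate solutions $A_n^*v_{n,m}$ of $A_ns=b_n$, starting from $v_{n,0}=0$. For a tolerance $\mu_n$, REGINN sets

$$m_n=\min\{m\ge1:\|b_n-A_nA_n^*v_{n,m}\|<\mu_n\beta_n\}, \tag{1.2}$$

$$v_n=v_{n,m_n},\qquad s_n=A_n^*v_n,\qquad x_{n+1}=x_n+s_n .$$

It stops at the first index $N=N(\delta)$ with $\beta_N\le R\delta$. Except in the counterexamples of Sect. 4, we suppose that

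$$L_R:=L+\frac{1+L}{R}<\mu_{\min}\le\mu_n\le\mu_{\max}<1. \tag{1.3}$$

In particular $R>1$. A *run* is an execution of the algorithm, with $x_0$ and $R$ fixed, for some $\delta$, some $y^\delta$ and some permitted tolerances. The tolerances may depend on the data.

We say that REGINN *converges from* $x_0$ if

- every run is well defined, stays in $\mathcal B$ and terminates, and
- every sequence of runs with $\delta\to0$ has a subsequence whose final iterates converge in norm to a solution.

If $x^+$ is the only solution, this gives $\|x_{N(\delta)}-x^+\|\to0$, the conclusion of [10, Theorem 3.7].

Section 2 reduces convergence to an energy estimate, which we prove in two ways in Sect. 3. The first way works for every $L<1$ and every $x_0\in\mathcal B$. For Landweber, steepest descent and cg it requires $\mu_{\min}>2L_R/(1+L^2)$. The second way replaces the error by a different Lyapunov functional and requires $x_0$ to be close to $x^+$. For cg it applies when $\mu_n-15\mu_n^2$ stays above a number larger than $L_R$. In Sect. 4 we show that cg-REGINN can diverge for the tolerance $L+L^2/4$ when $L$ is small, and can fail for any tolerance when $L>1$. The properties of the individual inner schemes are verified in two appendices. Convergence rates are not considered.

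## 2 Energy based analysis

We call the inner scheme *admissible* if it has the following two properties.

- *Existence.* The index $m_n$ is finite whenever $x_n\in\mathcal B$ and $\beta_n>R\delta$.
- *Compactness.* Consider runs, indexed by $k$, with $\delta_k\to0$, and a fixed $n<N_k$. If $x_n^k\to\xi\in\mathcal B$ with $F(\xi)\ne y$, and if $\{v_n^k\}_k$ is bounded, then $\{s_n^k\}_k$ has a convergent subsequence.

Compactness takes the place of the stability assumption (3.12) of [10]. It holds automatically if all $F'(x)$ are compact operators.

The number $S=\sup_{x\in\mathcal B}\|F'(x)\|^2$ is finite by Lemma 2.1 below. A *filter method of qualification* $\nu\in\,]1/2,1]$ is given by $v_{n,m}=g_m(A_nA_n^*)b_n$ with continuous functions $g_m:[0,S]\to\mathbb R$, $g_0=0$, such that $p_m(\lambda)=1-\lambda g_m(\lambda)$ satisfies

$$|p_m|\le1,\qquad |g_m|\le\tau_m,\qquad(\tau_m\lambda)^\nu|p_{m-1}(\lambda)|\le C_g,\qquad m\ge1, \tag{2.1}$$

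for some $C_g\ge1$ and positive numbers $\tau_m\to\infty$. The standard examples are:

- Landweber iteration with fixed step size $0<\omega\le1/S$. Here $\tau_m=\omega m$ and $\nu=1$.
- Implicit iteration, $p_m(\lambda)=\prod_{j=1}^m\alpha_j/(\alpha_j+\lambda)$ with $0<\alpha_{\min}\le\alpha_j\le\alpha_{\max}$. Here $\tau_m=\sum_{j\le m}\alpha_j^{-1}$ and $\nu=1$.
- Tikhonov and Showalter regularization with $\alpha_m\downarrow0$ and bounded ratios $\alpha_{m-1}/\alpha_m$. Here $\tau_m=1/\alpha_m$ and $\nu=1$.
- The $\nu$-methods with $\nu>1/2$, if $S\le1$. They satisfy $|p_m|\le1$ and $\lambda^\nu|p_m(\lambda)|\le c_\nu(m+1)^{-2\nu}$ on $[0,1]$, see [2, Sect. 6.3]. By Markov's inequality we may take $\tau_m=2m^2$, and (2.1) holds with exponent $\min\{\nu,1\}$.

All filter methods are admissible. So are steepest descent, cg, and Landweber iteration with step sizes $\omega_n\in\,]0,\|A_n\|^{-2}]$; see Appendix A.

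Condition (1.1) immediately yields

$$(1-L)\|F'(z)(x-z)\|\le\|F(x)-F(z)\|\le(1+L)\|F'(z)(x-z)\|. \tag{2.2}$$

We need two further consequences. The first says that a slightly shortened exact step has relative residual at most $L_R$. The second compares derivatives at different points in an arbitrary direction. Related inequalities serve as hypotheses in [9].

**Lemma 2.1** (a) *If $x^\dagger$ is a solution, $x_n\in\mathcal B$ and $\beta_n>R\delta$, then*

$$\|b_n-(1-L^2)A_n(x^\dagger-x_n)\|\le L_R\,\beta_n. \tag{2.3}$$

(b) *For $x,z\in\mathcal B$, $u\in X$ and $d=r-\|z-x^+\|$,*

$$(1-L)\|F'(x)u\|\le(1+L)\|F'(z)u\|+\frac2d\,\|F(x)-F(z)\|\,\|u\|. \tag{2.4}$$

*In particular, $S<\infty$.*

*Proof* (a) Let $b=y-F(x_n)$ and $a=A_n(x^\dagger-x_n)$. Expanding the squares and using (1.1), we find

$$\|b-(1-L^2)a\|^2-L^2\|b\|^2=(1-L^2)\big(\|b-a\|^2-L^2\|a\|^2\big)\le0 .$$

So the left side of (2.3) is at most $\delta+L(\beta_n+\delta)\le L_R\beta_n$.

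(b) For $\|h\|<d$ write $h=(z+h-x)-(z-x)$. By (2.2),

$$\begin{aligned}(1-L)\|F'(x)h\|&\le\|F(z+h)-F(x)\|+\|F(z)-F(x)\|\\&\le(1+L)\|F'(z)h\|+2\|F(z)-F(x)\|.\end{aligned}$$

Take $h$ parallel to $u$ and let $\|h\|\uparrow d$. For $z=x^+$, (2.4) and (2.2) give $(1-L)\|F'(x)\|\le3(1+L)\|F'(x^+)\|$. □

We call $\beta_n\|v_n\|$ the *energy* of a step. The next lemma is also valid for $\delta=0$.

**Lemma 2.2** *Let $x_n\in\mathcal B$, $s_n=A_n^*v_n$ and $\|b_n-A_ns_n\|\le\mu_{\max}\beta_n$. Then*

$$(1-\mu_{\max})\beta_n^2\le S\,\beta_n\|v_n\|. \tag{2.5}$$

*If $z\in\mathcal B$ and $\|y^\delta-F(z)\|\le\beta_n$, then*

$$\big|\,\|z-x_{n+1}\|^2-\|z-x_n\|^2\big|\le C_L\,\beta_n\|v_n\|,\qquad C_L=\frac6{1-L}. \tag{2.6}$$

*Proof* We have $(1-\mu_{\max})\beta_n\le\|A_ns_n\|\le2\beta_n$, and the left inequality gives (2.5). The difference in (2.6) equals $\langle v_n,A_ns_n-2A_n(z-x_n)\rangle$, and $\|A_n(z-x_n)\|\le2\beta_n/(1-L)$ by (2.2). □

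**Theorem 2.3** *Let the inner scheme be admissible. Suppose that all iterates of all runs lie in a closed ball $\mathcal B_0\subset\mathcal B$ about $x^+$. Suppose further that there are $K,\rho>0$ with $\|x^+-x_0\|\le\rho$ such that every run satisfies*

$$\sum_{l\le n<N}\beta_n\|v_n\|\le K\|x^\dagger-x_l\|^2 \tag{2.7}$$

*whenever $x^\dagger\in\mathcal B_0$ is a solution with $\|x^\dagger-x_l\|\le\rho$. Here $N=\infty$ is allowed a priori. Then REGINN converges from $x_0$.*

*Proof* By (2.5) and (2.7), $N(1-\mu_{\max})R^2\delta^2\le SK\rho^2$, so every run terminates. Since $\|y^\delta-F(x^\dagger)\|\le\delta<\beta_n$ for $n<N$, we may use (2.6) with $z=x^\dagger$. Whenever (2.7) applies, this gives

$$\|x^\dagger-x_N\|\le M\|x^\dagger-x_l\|,\qquad M=\sqrt{1+C_LK}. \tag{2.8}$$

Now take runs with $\delta_k\to0$. We construct points $\xi_n\in\mathcal B_0$, beginning with $\xi_0=x_0$. Suppose that $n\le N_k$ and $x_n^k\to\xi_n$ along a subsequence. If $F(\xi_n)=y$, we put $\xi=\xi_n$ and stop.

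Otherwise $\beta_n^k\to\bar\beta_n:=\|y-F(\xi_n)\|>0$. Then $n<N_k$ for large $k$, and $\{v_n^k\}_k$ is bounded by (2.7). Along a further subsequence, $v_n^k\rightharpoonup\bar v_n$ and, by compactness, $x_{n+1}^k\to\xi_{n+1}$. Continuity of $F'$ implies

$$\xi_{n+1}=\xi_n+F'(\xi_n)^*\bar v_n,\qquad\|y-F(\xi_n)-F'(\xi_n)(\xi_{n+1}-\xi_n)\|\le\mu_{\max}\bar\beta_n .$$

If the construction never stops, we pass to a diagonal subsequence. Weak lower semicontinuity of the norm gives $\sum_n\bar\beta_n\|\bar v_n\|\le K\rho^2$. Lemma 2.2 applies to $\{\xi_n\}$ with exact data, so $\bar\beta_n\to0$. For $i<l$ choose $j\in\{i,\dots,l\}$ with minimal $\bar\beta_j$, as in [6]. Summing (2.6) with $z=\xi_j$ yields

$$\|\xi_j-\xi_i\|^2+\|\xi_j-\xi_l\|^2\le C_L\sum_{n=i}^{l-1}\bar\beta_n\|\bar v_n\| .$$

Hence $\{\xi_n\}$ is a Cauchy sequence, and its limit $\xi\in\mathcal B_0$ is a solution.

In either case $\inf_n\|\xi-\xi_n\|=0$. For every $n$ with $\|\xi-\xi_n\|<\rho$, (2.8) gives $\limsup_k\|\xi-x^k_{N_k}\|\le M\|\xi-\xi_n\|$. Therefore $x^k_{N_k}\to\xi$. □

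## 3 Local convergence

All hypotheses on the steps in this section refer to steps taken from a point $x_n\in\mathcal B$ with $\beta_n>R\delta$.

### 3.1 Monotone error decay for every $L<1$

We impose a condition on the completed step only, and not on the single inner iterations:

$$2\langle v_n,b_n\rangle-(1-L^2)\|s_n\|^2\ge2\gamma\,\beta_n\|v_n\|. \tag{3.1}$$

Appendix A establishes (3.1) for

- Landweber iteration and cg, with $\gamma=(1+L^2)\mu_{\min}/2$;
- steepest descent, with the same $\gamma$, if $\mu_{\min}\ge2L/(1+L^2)$;
- implicit iteration, with $\gamma=\mu_{\min}\,\alpha_{\min}/(\alpha_{\min}+S)$.

**Theorem 3.1** *Assume* (1.1) *and* (1.3). *Let the inner scheme be admissible and satisfy* (3.1) *with a fixed $\gamma>L_R$. Then REGINN converges from every $x_0\in\mathcal B$. Moreover, for every solution $x^\dagger$ and $n<N$,*

$$\|x^\dagger-x_n\|^2-\|x^\dagger-x_{n+1}\|^2\ge\frac{2(\gamma-L_R)}{1-L^2}\,\beta_n\|v_n\|. \tag{3.2}$$

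*Proof* Let $x_n\in\mathcal B$, $n<N$ and $e=x^\dagger-x_n$. By (2.3) and (3.1),

$$\begin{aligned}(1-L^2)\big(\|e\|^2-\|e-s_n\|^2\big)&=2\langle v_n,(1-L^2)A_ne\rangle-(1-L^2)\|s_n\|^2\\&\ge2\langle v_n,b_n\rangle-2L_R\beta_n\|v_n\|-(1-L^2)\|s_n\|^2\\&\ge2(\gamma-L_R)\beta_n\|v_n\| .\end{aligned}$$

With $x^\dagger=x^+$, induction shows that $\|x^+-x_n\|\le\|x^+-x_0\|$ for all iterates. Summation of (3.2) gives (2.7), with $\rho=2r$, and Theorem 2.3 applies. □

**Corollary 3.2** *Assume* (1.1) *with any $L<1$, and* (1.3). *Then REGINN converges from every $x_0\in\mathcal B$*

- *with Landweber iteration, steepest descent or cg, if $\mu_{\min}>2L_R/(1+L^2)$;*
- *with implicit iteration, if $\mu_{\min}>(1+S/\alpha_{\min})L_R$.*

Since $2L/(1+L^2)<1$, these conditions can be met for every $L<1$ by taking $R$, and in the second case $\alpha_{\min}$, large enough. For the first three schemes they hold for all parameters allowed in [10, Theorem 3.7], because that theorem requires at least $\mu_{\min}>2(L+1/R)/(1-L)\ge2L_R$.

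### 3.2 Convergence without monotonicity

For small $L$, Corollary 3.2 needs tolerances of about $2L$ for the three gradient-type schemes. Yet by (2.3) a step exists as soon as $\mu_n>L_R$. To reach the smaller tolerances, and to include all filter methods, we replace (3.1) by the requirement that $v_n$ is not much larger than necessary:

$$\|v_n\|\le\Gamma_n\|w\|\quad\text{for all }w\in Y\text{ with }\|b_n-A_nA_n^*w\|\le\gamma\beta_n. \tag{3.3}$$

Let $0<\gamma<\mu_n$ and $\sigma_n=1-\gamma/\mu_n$. Appendix B establishes (3.3) for

- cg, with $\Gamma_n=4/\sigma_n$;
- steepest descent, with $\Gamma_n=711/\sigma_n^2$;
- filter methods, with $\Gamma_n=2+2\mu_n\big(C_g/(\sigma_n\mu_n)\big)^{1/\nu}$.

**Theorem 3.3** *Assume* (1.1) *and* (1.3), *and let the inner scheme be admissible. Suppose there are $\gamma>L_R$, $\Gamma>0$ and $q<1$ such that every step satisfies* (3.3) *with $0<\Gamma_n\le\Gamma$ and*

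$$(1+\Gamma_n)\,\frac{1+L}{1-L}\,\Lambda_n\le q,\qquad\Lambda_n:=\mu_n+L(1+\mu_n). \tag{3.4}$$

*Then there is a $c>0$, depending only on $L$, $\gamma-L_R$, $\Gamma$ and $q$, such that REGINN converges from every $x_0$ with $\|x^+-x_0\|\le cr$. Moreover, $\beta_{n+1}\le\Lambda_n\beta_n$ for $n<N$, so that $N(\delta)=O(|\log\delta|)$ as $\delta\to0$.*

The proof uses a functional which charges little for those parts of the error that have a small source element. It is a form of $K$-functional, akin to the distance functions of approximate source conditions [7]. By (3.3), any error introduced by a step has a source element of controlled size, and the weight of that element shrinks with the residual.

*Proof* Put $\kappa=\gamma-L_R$ and

$$K=\frac{\Gamma}{(1-q)\kappa},\qquad M=\sqrt{1+C_LK},\qquad c=\frac1M\min\Big\{\frac14,\ \frac{(1-q)(1-L)\kappa}{16(1+\Gamma)}\Big\}.$$

Let $\rho=cr$ and let $\mathcal B_0$ be the closed ball of radius $r/4$ about $x^+$. Fix a run and a solution $x^\dagger\in\mathcal B_0$, and write $e_n=x^\dagger-x_n$. Call $n$ *good* if $n<N$ and $\|e_n\|\le M\rho$. In that case $\|x_n-x^+\|\le r/2$.

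*Step 1: the functional.* For good $n$ define

$$V_n=\min_{w\in Y}\big\{\|e_n-A_n^*w\|^2+2\kappa\beta_n\|w\|\big\}\le\|e_n\|^2 .$$

The function being minimized is convex, continuous and coercive, so a minimizer $w_n$ exists. With $u_n=e_n-A_n^*w_n$, the optimality condition reads

$$\|A_nu_n\|\le\kappa\beta_n,\qquad\langle A_nu_n,w_n\rangle=\kappa\beta_n\|w_n\|. \tag{3.5}$$

Consequently,

$$V_n=\|u_n\|^2+2\kappa\beta_n\|w_n\|=2\langle e_n,u_n\rangle-\|u_n\|^2,\qquad\|u_n\|\le\|e_n\|. \tag{3.6}$$

By (2.3) and (3.5), the vector $w=(1-L^2)w_n$ satisfies $\|b_n-A_nA_n^*w\|\le(L_R+\kappa)\beta_n=\gamma\beta_n$. Thus (3.3) and (3.6) give

$$\|v_n\|\le\Gamma_n\|w_n\|,\qquad\beta_n\|v_n\|\le KV_n. \tag{3.7}$$

*Step 2: descent.* Let $n$ and $n+1$ be good. By (1.1) and (1.2),

$$\beta_{n+1}\le\|b_n-A_ns_n\|+L\|A_ns_n\|\le\Lambda_n\beta_n. \tag{3.8}$$

As $\Lambda_n\le q<1$, it follows that $\|F(x_{n+1})-F(x_n)\|\le2\beta_n$. We apply (2.4) with $x=x_n$, $z=x_{n+1}$ and $d\ge r/2$. Together with (3.5) and (3.6) at the index $n+1$, this yields

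$$\|A_nu_{n+1}\|\le\frac{1+L}{1-L}\,\kappa\Lambda_n\beta_n+\frac{8Mc}{1-L}\,\beta_n .$$

By (3.4) and the choice of $c$,

$$2(1+\Gamma_n)\|A_nu_{n+1}\|\le(1+q)\kappa\beta_n .$$

Since $e_{n+1}=u_n+A_n^*(w_n-v_n)$, we conclude from (3.6) and (3.7) that

$$\begin{aligned}V_{n+1}&=2\langle u_n,u_{n+1}\rangle-\|u_{n+1}\|^2+2\langle w_n-v_n,A_nu_{n+1}\rangle\\&\le\|u_n\|^2+(1+q)\kappa\beta_n\|w_n\|\\&=V_n-(1-q)\kappa\beta_n\|w_n\|\ \le\ V_n-\beta_n\|v_n\|/K.\end{aligned} \tag{3.9}$$

*Step 3: induction.* Let $l<N$ and $\|e_l\|\le\rho$, so that $l$ is good. If $l,\dots,n$ are good, then (3.9) and (3.7) give

$$\sum_{j=l}^n\beta_j\|v_j\|\le K(V_l-V_n)+KV_n\le K\|e_l\|^2 .$$

Now (2.6) implies $\|e_{n+1}\|\le M\|e_l\|\le M\rho$. Hence $n+1$ is good or equal to $N$. This proves (2.7). The choice $x^\dagger=x^+$, $l=0$ shows that all iterates lie in $\mathcal B_0$. So Theorem 2.3 applies, and the estimate (3.8) is valid for all $n<N$. □

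**Corollary 3.4** *Assume* (1.1). *Let the inner scheme be cg (put $\nu=1$), steepest descent (put $\nu=3/4$), or a filter method of qualification $\nu\in\,]1/2,1]$. There is a constant $C_*$ with the following property. If, for a fixed $\gamma$, the positive tolerances satisfy*

$$\mu_n-C_*\mu_n^{2\nu}\ge\gamma>L_R, \tag{3.10}$$

*then REGINN converges from every $x_0$ with $\|x^+-x_0\|\le cr$, where $c=c(L,R,\gamma)>0$. For cg one may take $C_*=15$. For steepest descent $C_*$ is an absolute constant, and for filter methods it depends only on $\nu$ and $C_g$.*

*Proof* Let $C_*\ge15$. By (3.10), $1>\sigma_n\ge C_*\mu_n^{2\nu-1}$. Hence $\gamma<\mu_n\le1/15$, and (1.3) holds. Since $L<\mu_n$,

$$\frac{1+L}{1-L}\Lambda_n\le\mu_n\frac{(2+\mu_n)(1+\mu_n)}{1-\mu_n}\le\frac{12}5\mu_n .$$

In the three cases, $\mu_n\Gamma_n$ is at most $4/C_*$, $711/C_*^2$ and $2/15+2(C_g/C_*)^{1/\nu}$, respectively. Therefore $\mu_n(1+\Gamma_n)\le1/3$ for large $C_*$, and $C_*=15$ suffices for cg. Theorem 3.3 applies with $q=4/5$ and $\Gamma=1/(3\gamma)$. □

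For small $L$ and large $R$, condition (3.10) admits tolerances $L+O(L^{2\nu})$. As an illustration take cg with $L=0.01$. The theorem in [10] needs $\mu>0.142$, whereas Corollaries 3.2 and 3.4 together cover every constant tolerance $\mu\in[0.0123,1[$. Variable tolerances must satisfy the hypotheses of one of the two corollaries throughout; we do not treat sequences which switch between them.

## 4 Sharpness

We now show that the quadratic term in (3.10) cannot be removed for cg.

**Theorem 4.1** *For every sufficiently small $L>0$ there are an injective, continuously differentiable map $F:\ell^2\to\ell^2$, with $F(0)=0$ and satisfying* (1.1) *on the whole space, and starting points arbitrarily close to $x^+=0$, such that the following holds. For $y^\delta=y=0$, any $R>0$ and any tolerances in $[3L/4,\ L+L^2/4]$, cg-REGINN gives $\|x_{N(\delta)}\|\to\infty$ as $\delta\to0$.*

The following lemma allows us to prescribe derivatives along an orbit.

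**Lemma 4.2** *Let $0<L'<L<1$ and let $A\in\mathcal L(X,Y)$ be injective. Let $\{z_i\}\subset Y\setminus\{0\}$ be a null sequence with $\|z_i-z_j\|\ge\frac12\max\{\|z_i\|,\|z_j\|\}$ for $i\ne j$. Let $U_i=I+D_i\in\mathcal L(Y)$ satisfy $\|D_iA\|\to0$ and*

$$\|D_ih\|\le L'\min\{\|h\|,\|U_ih\|\},\qquad h\in Y. \tag{4.1}$$

*Then there is an injective, continuously differentiable $F:X\to Y$ satisfying* (1.1) *on $X$, with $F(0)=0$, and with $F(x)=z_i$ and $F'(x)=U_iA$ whenever $Ax=z_i$.*

*Proof* Fix $\eta\in\,]0,1/8]$ and $\eta_i\in\,]0,\eta]$ with $\eta_i\to0$. Choose smooth functions $\chi_i:[0,\infty[\,\to[0,1]$ which equal $1$ near $0$, vanish for $t\ge\eta\|z_i\|$, and satisfy $|t\chi_i'(t)|\le\eta_i$. Slowly varying functions of $\log t$ will do. Put

$$\phi_i(z)=\chi_i(\|z-z_i\|)\,D_i(z-z_i),\qquad G=I+\sum_i\phi_i,\qquad F=G\circ A .$$

Then $\|\phi_i(z)\|\le\eta\|z_i\|$ and $\|\phi_i'(z)-\chi_i(\|z-z_i\|)D_i\|\le\eta_i$. The map $\phi_i$ is supported in the closed ball $K_i$ of radius $\eta\|z_i\|$ about $z_i$, and $\operatorname{dist}(K_i,K_j)\ge\frac14\max\{\|z_i\|,\|z_j\|\}$.

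The sum is locally finite away from $0$. So $F$ is continuously differentiable on $X\setminus\{0\}$, and it is continuous at $0$. For $Ax\in K_i$ we have $\|F'(x)-A\|\le\|D_iA\|+\eta_i\|A\|$, which shows that $F'(x)\to A$ as $x\to0$. Thus $F$ is continuously differentiable on $X$, and it has the prescribed values and derivatives. We write $G'(0)=I$.

Let $z,z'\in Y$ and $h=z'-z$. We claim that there are an index $i$ and $a,a'\in[0,1]$ with

$$\|G'(z)h-h-aD_ih\|\le\eta\|h\|,\qquad\|G(z')-G(z)-h-a'D_ih\|\le8\eta\|h\| .$$

If $z\in K_i$ and $z'\in K_j$ with $j\ne i$, the distance bound gives this with $a'=0$. Otherwise at most one $\phi_i$ contributes at the two points, and we integrate $\phi_i'$ along the segment joining them.

By (4.1), $L'\|h+aD_ih\|$ is bounded from below both by $L'\|h\|-a\|D_ih\|\ge(1-a)\|D_ih\|$ and by $L'\|U_ih\|-(1-a)\|D_ih\|\ge a\|D_ih\|$. As $|a-a'|\le\max\{a,1-a\}$, we obtain

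$$\|G(z')-G(z)-G'(z)h\|\le L'\|G'(z)h\|+10\eta\|h\| .$$

Since $\|G'(z)h\|\ge(1-L'-\eta)\|h\|$, (1.1) follows for small $\eta$. Injectivity then follows from (2.2). □

*Proof of Theorem 4.1* *Step 1: a problem in $\mathbb R^3$.* Define $d$ by $\sqrt2\,d=L+\frac4{15}L^2$, and put

$$\varepsilon=\tfrac45d^2,\qquad T=\operatorname{diag}(1,\sqrt\varepsilon,\varepsilon),\qquad g=(1,d,d).$$

Apply cg to $Ts=g$. The first step length is $\langle g,T^2g\rangle/\|T^2g\|^2=1+O(d^4)$, so the first residual is $r_1=(0,d,d)+O(d^3)$. The second residual is the projection of $g$ onto the orthogonal complement of $\{T^2g,T^4g\}$. This complement is spanned by $(d\varepsilon^3,-\varepsilon(1+\varepsilon),1)$, whence

$$r_2=d\big(1-\varepsilon+O(\varepsilon^2)\big)\,\big(d\varepsilon^3,\,-\varepsilon(1+\varepsilon),\,1\big).$$

For small $L$ we therefore have

$$\frac{\|r_1\|}{\|g\|}=\sqrt2\,d+O(d^3)>L+\frac{L^2}4,\qquad\frac{\|r_2\|}{\|g\|}=d+O(d^3)<\frac{3L}4. \tag{4.2}$$

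The vector $u=g-r_2$ has components $u_1=1+O(d^8)$, $u_2=d+O(d^3)$ and $u_3=d\varepsilon+O(d^5)$. The equation $u_1a^2-u_2a+u_3=0$ has discriminant $d^2(1+O(d))>0$, and its smaller root is $a=\varepsilon+O(d^3)$. Put $z=u_1(1,a,0)$ and $\vartheta=u_2/u_1-a=d+O(d^2)$. The quadratic equation says that $u_3=a\vartheta u_1$, that is,

$$z-u=-\vartheta\,u_1(0,1,a). \tag{4.3}$$

Next, $\|g-z\|^2=2d^2-2d\varepsilon+O(d^4)$, while $\|g\|$ and $\|z\|$ are $1+O(d^2)$. Hence, for small $L$,

$$L':=\frac{\|g-z\|}{\min\{\|g\|,\|z\|\}}=\sqrt2\,d-\frac\varepsilon{\sqrt2}+O(d^3)=L+\Big(\frac4{15}-\frac{\sqrt2}5\Big)L^2+O(L^3)<L .$$

Let $U$ be $\|z\|/\|g\|$ times the rotation in the plane of $g$ and $z$ for which $Ug=z$. Then $\|U-I\|=\|z-g\|/\|g\|$ and $\|Uh\|=\|h\|\,\|z\|/\|g\|$. So $U$ satisfies (4.1). The equations $UTs=z$ and $Ts=g$ have the same Krylov spaces and the same relative residuals, and thus the same cg iterates.

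*Step 2: the orbits.* Let $\{f_{k,n}:k\ge1,\ n\ge0\}$ be an orthonormal basis of $\ell^2$, and let $Af_{k,n}=k^{-1}\varepsilon^{n/2}f_{k,n}$. Let $J_{k,n}$ map the standard basis of $\mathbb R^3$ to $f_{k,n},f_{k,n+1},f_{k,n+2}$, so that $AJ_{k,n}=k^{-1}\varepsilon^{n/2}J_{k,n}T$. Define

$$x_{k,n}=\frac1k\Big(\frac{-\vartheta}{\sqrt\varepsilon}\Big)^nJ_{k,n}T^{-1}z,\qquad z_{k,n}=Ax_{k,n}=\frac{(-\vartheta)^n}{k^2}J_{k,n}z,$$

and $U_{k,n}=I+J_{k,n}(U-I)J_{k,n}^*$.

The vectors $z_{k,n}$ are orthogonal for different $k$. For fixed $k$ their norms decrease by the factor $\vartheta\le1/2$. The operators $U_{k,n}$ inherit (4.1), and $\|(U_{k,n}-I)A\|\le k^{-1}\varepsilon^{n/2}$. After enumerating the pairs $(k,n)$, Lemma 4.2 provides $F$.

At $x_{k,n}$ the linearized equation is $U_{k,n}As=-z_{k,n}$. The range of $J_{k,n}$ is invariant under $U_{k,n}A$ and its adjoint, and on this range the equation is a rescaled copy of $UTs=z$. By (4.2), cg stops after exactly two iterations, with $As=-k^{-2}(-\vartheta)^nJ_{k,n}u$. By (4.3), $A(x_{k,n}+s)=z_{k,n+1}$.

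Thus REGINN, started at $x_{k,0}$, runs through the points $x_{k,n}$. Its residuals are positive and tend to zero, so $N(\delta)$ is finite and tends to infinity. Finally, $\vartheta/\sqrt\varepsilon=\sqrt5/2+O(d)>1$, and $x_{k,0}\to0$ as $k\to\infty$. □

Define the *critical tolerance* $\mu_*(L)$ as the infimum of all $\mu_0$ with the following property: for every constant tolerance $\mu\in\,]\mu_0,1[$ and every $F$ satisfying (1.1), there is an $R$ such that cg-REGINN converges from all points of some neighborhood of $x^+$.

**Corollary 4.3** *For all $L\in\,]0,1[$ we have $\mu_*(L)\le\min\{2L/(1+L^2),\ L+60L^2\}$. For all sufficiently small $L$ we have $\mu_*(L)\ge L+L^2/4$.*

*Proof* If $\mu>2L/(1+L^2)$, Corollary 3.2 applies for large $R$. If $L+60L^2<\mu\le2L$, then $\mu-15\mu^2>L$, and Corollary 3.4 applies for large $R$. The lower bound follows from Theorem 4.1. □

*Remark 4.4* The leading term $L$ is optimal for every inner scheme. Let $\{f_i\}$ be an orthonormal basis of $X=\ell^2$, and let $Y=X\times X$, $Af_i=(f_i/i,0)$ and $z_i=A(f_i/i)$. Let $U_i$ be the rotation by an angle $\varphi$ in the plane of $(f_i,0)$ and $(0,f_i)$, where $0<2\sin(\varphi/2)<L$. Lemma 4.2 applies, and the distance of $z_i$ from the range of $U_iA$ is $\|z_i\|\sin\varphi$. So for any $\mu<L\sqrt{1-L^2/4}$ and suitable $\varphi$, no step from $x_0=f_i/i$ meets the tolerance $\mu$ when $y^\delta=0$.

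*Remark 4.5* Corollary 3.2 has no counterpart for $L>1$. Choose a smooth odd function $f$ with bounded $f''$ such that $f(1)=1$, $f'(1)=1/2$ and $1/2\le f'\le(1+L)/2$. In the manner of [10, Example 2.6], put $F(x)=\sum_ii^{-2}f(i\langle x,f_i\rangle)f_i$. Then $F'$ is Lipschitz continuous, and (1.1) holds in each coordinate. For $y^\delta=0$ and $x_0=f_i/i$, cg and steepest descent take exact Newton steps, whatever the tolerance. The iterates alternate between $x_0$ and $-x_0$. We leave open the case $L=1$ and the exact coefficient of $L^2$ in Corollary 4.3.

## Appendix A: Proof of (3.1) and of admissibility

We drop the index $n$ and write $H=AA^*$, $\beta=\|b\|$ and $t=\mu\beta$. In both appendices $v_j$ denotes the $j$th inner iterate, $r_j=b-Hv_j$ and $\varrho_j=\|r_j\|$. The stopping index is $m$, so $\varrho_m<t\le\varrho_j$ for $j<m$. For all schemes we have $v_j=g_j(H)b$ and $r_j=p_j(H)b$, where for steepest descent and cg the polynomials depend on $A$ and $b$.

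Put $D_j=\langle v_j,b+r_j\rangle=2\langle v_j,b\rangle-\|A^*v_j\|^2$. The left side of (3.1) is $J_m$, where

$$J_j=(1-L^2)D_j+2L^2\langle v_j,b\rangle .$$

We use the following identity, compare [3]:

$$D_{j+1}-D_j=\langle v_{j+1}-v_j,\,r_j+r_{j+1}\rangle. \tag{A.1}$$

### A.1 Landweber and cg

For both methods, each increment $v_{j+1}-v_j$ is a nonnegative combination of $r_0,\dots,r_j$. For cg this follows from the recursion $v_{j+1}=v_j+a_jz_j$, $z_0=r_0$, $z_{j+1}=r_{j+1}+a_j'z_j$, whose coefficients satisfy $a_j>0$ and $a_j'\ge0$.

The cg residual $r_j$ is orthogonal to $H\psi(H)b$ for all polynomials $\psi$ of degree less than $j$. Therefore

$$\langle r_i,r_j\rangle=\varrho_j^2\quad\text{for }i\le j. \tag{A.2}$$

For Landweber iteration we have $0\le p_j\le1$ on the spectrum of $H$. So in both cases $\langle r_j,b\rangle\ge\varrho_j^2$ and $\langle r_j,r_m\rangle\ge0$. Every $z=\sum_{j<m}c_jr_j$ with $c_j\ge0$ thus satisfies

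$$\langle z,b\rangle\ge\sum_{j<m}c_j\varrho_j^2\ge t\|z\|,\qquad\langle z,r_m\rangle\ge0. \tag{A.3}$$

Taking $z=v_m$ gives $J_m\ge(1+L^2)\,t\|v_m\|$.

### A.2 Steepest descent

Here $v_{j+1}=v_j+a_jr_j$ with $a_j=\|A^*r_j\|^2/\|Hr_j\|^2$, and $r_{j+1}\perp Hr_j$. Hence

$$\langle r_{j+1},r_j\rangle=\langle r_{j+2},r_j\rangle=\varrho_{j+1}^2. \tag{A.4}$$

By the Cauchy–Schwarz inequality, $\varrho_j$ is nonincreasing and $\varrho_{j+1}/\varrho_j$ is nondecreasing, a fact which goes back to [1].

Normalize $\beta=1$. Put $k=m-1$, $\varrho=\varrho_k\ge\mu\ge2L/(1+L^2)$ and $\ell=\sum_{j<k}a_j\varrho_j\ge\|v_k\|$. By (A.1),

$$D_k=\sum_{j<k}a_j(\varrho_j^2+\varrho_{j+1}^2)\ge2\varrho\ell. \tag{A.5}$$

It follows that $\langle v_k,b\rangle\ge D_k-\varrho\ell\ge\varrho\ell$, and so $J_k\ge2\varrho\ell$. For the last step,

$$J_m-J_k=a_k\Big[(1+L^2)\varrho^2+(1-L^2)\varrho_m^2-2L^2\big(\varrho^2-\langle r_k,b\rangle\big)\Big].$$

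We claim that

$$(1-L^2)\varrho_m^2\ge2L^2\big(\varrho^2-\langle r_k,b\rangle\big). \tag{A.6}$$

Granting this, $J_m\ge(1+L^2)\varrho(\ell+a_k\varrho)\ge(1+L^2)\mu\|v_m\|$, as required.

For $k\le1$ the right side of (A.6) vanishes. Let $k\ge2$. Monotonicity of the ratios gives $\varrho_m/\varrho\ge\varrho^{1/k}\ge\varrho^{1/2}$. The inequality $\varrho\ge2L/(1+L^2)$ is equivalent to $(1-L^2)^2\varrho^2\ge4L^2(1-\varrho^2)$. Hence $(1-L^2)\varrho_m^2\ge4L^2\varrho(1-\varrho^2)$, and it suffices to show that

$$\varrho^2-\langle r_k,b\rangle\le2\varrho(1-\varrho^2).$$

For $\varrho\le1/2$ the left side is at most $\varrho(1+\varrho)$, which is enough. For $\varrho>1/2$ we note that (A.5) implies $\|b+r_k\|\ge2\varrho$. After squaring, this bounds the left side by $(1-\varrho^2)/2$, which is again enough.

*Remark A.1* A separate argument is needed here because $\langle r_j,b\rangle$ can be negative. From (A.4) and $Hb=(r_0-r_1)/a_0$ we get

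$$\langle r_3,b\rangle=\varrho_1^2-\frac{a_2}{a_0}(\varrho_1^2-\varrho_2^2).$$

Take $H=\operatorname{diag}(2,3,1)$ and $b=(1,\eta^2,\eta^3)$ with $\eta\to0$. Then $a_0=\frac12+O(\eta^4)$ and $r_1=(0,-\eta^2/2,\eta^3/2)+O(\eta^4)$. Next, $a_1=\frac13+O(\eta^2)$ and $r_2=(0,0,\eta^3/3)+O(\eta^4)$, so $a_2\to1$. Thus $\langle r_3,b\rangle/\varrho_1^2\to-1$, and $\|Hv_3\|=\|b-r_3\|>\|b\|$ for small $\eta>0$. This disproves the conjecture in [10, Remark A.1] that $\|Hv_j\|\le\|b\|$ for all $j$.

### A.3 Implicit iteration

We have $v_j-v_{j-1}=r_j/\alpha_j$ and $0\le p_j\le p_{j-1}\le1$. So $\langle r_j,r_{j-1}\rangle$ and $\langle r_j,b\rangle$ are at least $\varrho_j^2$. By (A.1),

$$J_m\ge2\sum_{j=1}^m\varrho_j^2/\alpha_j\ge2\varrho_m\|v_m\| .$$

It remains to note that $\varrho_m\ge\varrho_{m-1}\,\alpha_{\min}/(\alpha_{\min}+S)$ and $\varrho_{m-1}\ge t$.

### A.4 Admissibility

By (2.3) there is an $h$ with $\|h\|\le r$ and $\|b-Ah\|\le L_R\beta$. In the situation of the compactness property, $A$ and $b$ converge in norm and $\beta$ has a positive limit. Recall that $H\mapsto g(H)$ is norm continuous on the self-adjoint operators with spectrum in $[0,S]$, for every continuous $g$. It is therefore enough to show that the functions $g_m$ which occur have a subsequence converging uniformly on $[0,S]$.

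For a filter method, (2.1) implies $\sqrt\lambda\,|p_{j-1}(\lambda)|\le C_g\tau_j^{-1/2}$. Hence $\varrho_{j-1}\le L_R\beta+C_g\,r\,\tau_j^{-1/2}$. As $\mu_{\min}>L_R$, the index $m$ is finite, and it is bounded when $\beta$ is bounded away from zero. So only finitely many $g_m$ occur.

For Landweber iteration, steepest descent and cg, $\varrho_j$ tends to the distance of $b$ from the range of $A$, see [10, (2.2) and Appendix A]. This distance is less than $t$, so $m$ is finite. The polynomial $p_m$ has the form $\prod_{i=1}^m(1-\lambda/\theta_i)$ with $\theta_i>0$; for cg see [4, Chap. 2]. Put $Q_m=g_m(0)=\sum_i1/\theta_i$.

The recursions give $g_m=\sum_{j<m}c_jp_j$ with $c_j\ge0$, and so $\sum_jc_j=Q_m$. By (A.3), or by (A.1) and (A.4) for steepest descent,

$$Q_mt^2\le D_m\le2\beta\|v_m\| .$$

Thus $Q_m$ remains bounded. The coefficient of $\lambda^i$ in $p_m$ is at most $Q_m^i/i!$ in modulus. Hence the $g_m$ are uniformly bounded and uniformly Lipschitz continuous on $[0,S]$, and the Arzelà–Ascoli theorem applies.

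## Appendix B: Proof of (3.3) for filter methods, cg and steepest descent

Put $\varepsilon=\gamma\beta<t$ and $\sigma=1-\varepsilon/t$. Let $b=Hw+\zeta$ with $\|\zeta\|\le\varepsilon$.

### B.1 Filter methods

By (2.1), the interpolation inequality and $\|Hw\|\le2\beta$,

$$t\le\varrho_{m-1}\le\varepsilon+C_g\tau_m^{-\nu}\|H^{1-\nu}w\|\le\varepsilon+C_g\tau_m^{-\nu}\|w\|^\nu(2\beta)^{1-\nu}.$$

Since $\nu>1/2$, this gives $\tau_m\beta\le2\big(C_g/(\sigma\mu)\big)^{1/\nu}\|w\|$. The claim now follows from

$$\|v_m\|\le\|(I-p_m(H))w\|+\|g_m(H)\zeta\|\le2\|w\|+\tau_m\mu\beta .$$

### B.2 cg-method

The bound for $Q_{m-1}$ and the spectral splitting below follow Nemirovskii [13] and Hanke [4, Chap. 3]. We give the details because the dependence on $\sigma$ matters.

Let $m\ge2$, let $\theta_1$ be the smallest root of $p=p_{m-1}$, and let $\varpi$ be the spectral measure of $H$ with respect to $b$. The polynomial $p/(\theta_1-\lambda)$ has degree $m-2$, so orthogonality gives $\int p^2\lambda/(\theta_1-\lambda)\,d\varpi=0$. Hence

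$$\varrho_{m-1}^2=\int\frac{\theta_1p^2}{\theta_1-\lambda}\,d\varpi\le\|\varphi(H)b\|^2,$$

where $\varphi=\big(\theta_1p^2/(\theta_1-\lambda)\big)^{1/2}$ on $[0,\theta_1[$ and $\varphi=0$ elsewhere. The product form of $p$ shows that $\varphi(\lambda)\le\exp(-Q_{m-1}\lambda/2)$. Therefore $t\le\varepsilon+\|w\|/Q_{m-1}$, that is, $Q_{m-1}\le\|w\|/(t-\varepsilon)$. This is also true for $m=1$, since $Q_0=0$.

The last increment $z=v_m-v_{m-1}$ is a nonnegative combination of $r_0,\dots,r_{m-1}$ whose coefficients sum to $\pi=Q_m-Q_{m-1}>0$. By (A.2), $\langle z,r_{m-1}\rangle=\pi\varrho_{m-1}^2$ and $\|Hz\|=\|r_{m-1}-r_m\|\le\varrho_{m-1}$. So $\|Hz\|\le\|z\|/\pi$, and (A.3) yields

$$t\|z\|\le\langle z,b\rangle\le\|Hz\|\,\|w\|+\varepsilon\|z\|\le\big(\|w\|/\pi+\varepsilon\big)\|z\| .$$

Thus $\pi\le\|w\|/(t-\varepsilon)$, and altogether $Q_m\le2\|w\|/(t-\varepsilon)$.

Let $P$ be the spectral projection of $H$ for $[0,1/Q_m]$. On this interval, $0\le\lambda g_m\le1$ and $0\le g_m\le Q_m$. On the range of $I-P$, the operator $H$ has an inverse of norm at most $Q_m$. We have

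$$Pv_m=Pg_m(H)(Hw+\zeta),\qquad(I-P)v_m=(I-P)w+H^{-1}(I-P)(\zeta-r_m).$$

Collecting the terms in $w$, $\zeta$ and $r_m$, we arrive at

$$\|v_m\|\le\|w\|+Q_m(\varepsilon+t)\le\frac{3t+\varepsilon}{t-\varepsilon}\|w\|\le\frac4\sigma\|w\| .$$

### B.3 Steepest descent

Put $W_j=\|w-v_j\|$ and $E_j=\|A^*(w-v_j)\|^2$. We have $r_j=H(w-v_j)+\zeta$ and $a_j\|A^*r_j\|^2=\varrho_j^2-\varrho_{j+1}^2$. For $j<m$ these identities give

$$E_j\le2\varrho_jW_j,\qquad a_j(\varrho_j-\varepsilon)^2\le E_j, \tag{B.1}$$

$$E_j-E_{j+1}\ge a_j\big(\varrho_j^2+\varrho_{j+1}^2-2\varepsilon\varrho_j\big). \tag{B.2}$$

For the second inequality in (B.1), use $\varrho_j^2\le\|A^*r_j\|E_j^{1/2}+\varepsilon\varrho_j$ and $a_j\|A^*r_j\|^2\le\varrho_j^2$.

Suppose first that $\varrho_j\ge4t$. Then $a_j\varrho_j^2\le2E_j$ and $E_j-E_{j+1}\ge a_j\varrho_j^2/2$. Moreover,

$$W_{j+1}^2\le W_j^2-2a_j(E_j-\varepsilon W_j)+a_j^2\varrho_j^2\le(W_j+\varepsilon a_j)^2 .$$

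For $l\ge2$, consider the block of consecutive indices with $2^lt\le\varrho_j<2^{l+1}t$. If it is nonempty and $i$ is its first index, then the sum of the $a_j$ over the block is at most $2E_i/(2^lt)^2\le2^{3-l}W_i/t$. So across the block $W_j$ grows at most by the factor $1+2^{3-l}$. The first index $k$ with $\varrho_k<4t$ therefore satisfies $W_k\le e^4\|w\|$.

If $k<m$, then $E_k\le8tW_k$. For $k\le j\le m-2$, (B.2) gives $E_j-E_{j+1}\ge2a_j\varrho_j(\varrho_{j+1}-\varepsilon)\ge2\sigma t\,a_j\varrho_j$. Using (B.1) for the last step, we obtain

$$\sum_{j=k}^{m-2}a_j\varrho_j\le\frac{4W_k}\sigma,\qquad a_{m-1}\varrho_{m-1}\le\frac{E_{m-1}}{\sigma^2\varrho_{m-1}}\le\frac{8W_k}{\sigma^2}.$$

Hence $W_m\le13W_k/\sigma^2$, which is trivially true for $k=m$ as well. We conclude that $\|v_m\|\le(1+13e^4)\|w\|/\sigma^2\le711\|w\|/\sigma^2$.
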